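# Certifying Identifiability without Ground Truth: Held-Out Tasks Reveal Whether a Learned Feature Is a Latent Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems describe an exact optimum of a population objective. They do not say whether a particular trained network has recovered the latent factors, and on real data there is no ground truth to compare with. We show that recovery can be certified from labelled data alone when tasks are random and each factor is independently a cause or an effect of the target. The certificate regresses one black-box feature on the target in held-out tasks. If these regressions look like those of a latent factor, then the feature is correlated with a single true factor, and an explicit formula gives the correlation. The test needs eight examples per task, and the number of tasks does not depend on the latent dimension, the input dimension or the mixing function. The mixing may be noisy, discontinuous and non-injective, and the task distribution and noise levels are unknown up to crude bounds. We prove that the certified correlation and the form of the stability modulus are optimal, and that the guarantee fails on training tasks.

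## 1 Introduction

Scientific uses of representation learning require that a learned feature measure something real. Chen et al. (2024) studied this requirement in multi-task regression. In their multi-task linear causal model (MTLCM), each task divides the latent factors into causes of its target and spurious effects of it. They proved that exact likelihood optimization identifies the factors up to permutation and scaling. On molecular data, where the factors are unknown, they could only measure agreement between training runs. Agreement establishes reproducibility, but all runs may agree on the wrong features.

We ask whether correctness itself can be established. The apparent obstacle is that an arbitrary function of very many factors might imitate the statistical behaviour of a single one. We show that the task structure of the MTLCM excludes such imitation, uniformly in the number of factors.

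The test is simple. In each new task, regress the feature $h$ on the target. Check that the regression is linear and homoscedastic, and that tasks fall into two groups: one with residual variance $v_1$ and zero slope, and one with a smaller residual variance $v_0$. If so, some true factor $z_i$ satisfies

$$\operatorname{Corr}(h,z_i)^2\;\ge\;1-\frac{v_0}{\mathbb E h^2}-\delta ,$$

where $\delta$ tends to zero with the tolerance of the checks. Everything on the right is observable.

### 1.1 Contributions

1. We prove stable identifiability for *one feature at a time*, with an error independent of the dimension and of the mixing (Theorems 3.2 and 3.3). Neither invertibility nor optimality of the encoder is assumed.
2. We obtain a *finite-sample lower confidence bound* on the correlation with the true factors (Theorem 3.5). When the spurious noise level is known, it is a two-sided estimate.
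3. We extend the guarantee to the collider graph, in which the causes are dependent given the target, provided the causal weights are diverse (Proposition 3.6).
4. We prove that the bound is *sharp* in its value and in the form of its modulus (Section 4).

### 1.2 Organization of the Paper

Section 2 compares our results with earlier work. Section 3 sets up the model, states the guarantees and examines their assumptions. Section 4 establishes their limits, and Section 5 concludes. All proofs are in the appendices.

## 2 Related Work

### 2.1 Exact Identifiability

Conditional priors identify nonlinear mixtures under rank conditions on an auxiliary variable (Hyvärinen et al., 2019; Khemakhem et al., 2020a). Related results use sparse tasks (Lachapelle et al., 2023) or binary switches of mechanisms (Lippe et al., 2023). The closest work is Chen et al. (2024), whose conditional prior we adopt. These theorems concern complete models that fit the population exactly. We consider a single feature that fits approximately. In exchange, we assume that tasks are drawn at random.

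### 2.2 Approximate Identifiability

Quantitative guarantees are known for nearly isometric or bi-Lipschitz mixing (Buchholz & Schölkopf, 2024; Nelson et al., 2026), for linear mixing (Lee et al., 2026), and for function classes of bounded complexity (Lyu & Fu, 2022; Wu, 2026). Nielsen et al. (2026) bound the dissimilarity of two models' representations by the distance between their logits. Our bounds restrict neither the mixing nor the complexity of the encoder, and need no reference model.

### 2.3 Evaluation without Ground Truth

Standard metrics such as the mean correlation coefficient (MCC) require the true factors (see Joshi et al., 2026). Agreement across runs is the usual substitute (Duan et al., 2020; Khemakhem et al., 2020b), and Nelson et al. (2026) formalize its difference from recovery. We know of no earlier certificate of recovery that is valid for unrestricted mixing.

The idea of certifying a hidden mechanism from its statistics goes back to quantum self-testing (Mayers & Yao, 2004), and our bound resembles reliability bounds in psychometrics (Guttman, 1945). Three proof tools are borrowed: tensorization of conditional expectations (Witsenhausen, 1975; Mossel, 2010), the squaring argument for the theorem of Friedgut et al. (2002), and moment matching for Gaussian mixtures (Cai & Low, 2011).

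## 3 Certifiable Multi-task Representation Learning

### 3.1 Problem Formulation

Fix $b\in(0,1/4]$. The number $d$ of latent factors is arbitrary and unknown.

**(A1) Tasks.** A task is a vector $\theta$ of independent pairs $\theta_j=(c_j,\gamma_j)$, $j\le d$. Factor $j$ is causal ($c_j=1$) with probability $p_j\in(0,1-b]$, and then $\gamma_j=0$. Otherwise it is spurious ($c_j=0$), and $\gamma_j$ has a density $\nu_j$. This density has mean zero, is supported in $[-1/b,1/b]$, and is at least $b$ on $[-1,1]$.

**(A2) Factors.** In every task the target is standardized, $y\sim\mathcal N(0,1)$. Given $(\theta,y)$, the factors are independent with

$$z_j\sim\mathcal N(\gamma_jy,\Lambda_j),\qquad \Lambda_j=\sigma_j^2+(1-\sigma_j^2)c_j,\qquad \sigma_j\in[b,1-b].$$

**(A3) Inputs.** The input is $x=f(z,y,\omega)$. Here $\omega$ is independent noise and $f$ is any measurable map shared by all tasks.

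Assumption (A2) is the MTLCM prior with factor-specific noise levels. None of $p_j,\nu_j,\sigma_j,f$ is known. A *feature* is a measurable real function $h=h(x)$.

We write $\mathbb E_\theta$ for expectation within a task. Other expectations, correlations and norms $\|\cdot\|_q$ also average over tasks, and $\|\cdot\|=\|\cdot\|_2$. The constants $C,\kappa>0$ depend only on $b$ and may change between occurrences.

### 3.2 Stage 1: From Regression Fit to Task Parameters

Regressing $h$ on $y$ within a task gives the slope and residual variance

$$G=\mathbb E_\theta[hy],\qquad V=\mathbb E_\theta[h^2]-G^2 .$$

**Definition 3.1 (Misfit).** For $0\le v_0<v_1$, let

$$\begin{aligned}
\Delta_1(s)&=\mathbb E_\theta[(h-Gy)\mathbf 1_{y\le s}], &\Delta_3&=(V-v_0)(V-v_1),\\
\Delta_2(s)&=\mathbb E_\theta[(h^2-V-G^2y^2)\mathbf 1_{y\le s}], &\Delta_4&=(V-v_0)G .
\end{aligned}$$

The *misfit* of $(h,v_0,v_1)$ is the largest of $\sup_s\|\Delta_1(s)\|$, $\sup_s\|\Delta_2(s)\|$, $\|\Delta_3\|$ and $\|\Delta_4\|$.

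The four terms measure departures from linearity, from homoscedasticity, from having two variance levels, and from having zero slope at the upper level. A true factor $z_i$ has zero misfit with $(v_0,v_1)=(\sigma_i^2,1)$. By Hölder's inequality, the misfit is Lipschitz in $h$ on bounded subsets of $L^8$.

**Theorem 3.2.** *Assume (A1)–(A3). Suppose that $\|h\|_8\le1$, $v_1\le1$, $\operatorname{Var}V\ge b$, and that the misfit is at most $\varepsilon\in(0,1)$. Then there are an index $i$ and a real number $a$ with $a^2=(v_1-v_0)/(1-\sigma_i^2)$ such that*

$$\|G-a\gamma_i\|+\|V-v_0-(v_1-v_0)c_i\|\le C\varepsilon^{\kappa}.$$

Appendix A contains the proof. The first two hypotheses fix the scale of $h$, and the third says that both groups of tasks occur. The conclusion is that the fitted slope and the fitted causal role belong to one true factor.

The proof uses the spurious mechanism at two scales. At small targets, the slopes barely influence the input, so a response proportional to $y$ must be affine in them. At large targets, a causal factor is almost a mixture of spurious ones, so the coefficients of this affine function cannot depend on the roles.

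### 3.3 Stage 2: From Task Parameters to the Latent Factor

For $\sigma\in[0,1)$, define the observable quantity

$$\rho(\sigma)=1-\frac{v_0-\sigma^2v_1}{(1-\sigma^2)\,\mathbb Eh^2}.$$

It is increasing in $\sigma$, and $\rho(0)=1-v_0/\mathbb Eh^2$.

**Theorem 3.3 (Main theorem).** *In the setting of Theorem 3.2, put $\delta=C\exp\big(-\kappa\sqrt{\log(1/\varepsilon)}\big)$. The same $i$ and $a$ satisfy*

$$\big|\mathbb E[(h-az_i)z_i]\big|\le\delta,\qquad
\Big|\mathbb E(h-az_i)^2-\frac{v_0-\sigma_i^2v_1}{1-\sigma_i^2}\Big|\le\delta,$$

$$\big|\operatorname{Corr}(h,z_i)^2-\rho(\sigma_i)\big|\le\delta .$$

*In particular, $\operatorname{Corr}(h,z_i)^2\ge1-v_0/\mathbb Eh^2-\delta$.*

Appendix B contains the proof.

**Remark 3.4.** Chen et al. (2024) treat the common noise level $\sigma_s$ as fixed. If $v_0/v_1=\sigma_s^2$, Theorem 3.3 gives $\mathbb E(h-az_i)^2\le\delta$. This is a stable, coordinatewise form of identifiability up to permutation and scaling, and it holds even when the other factors cannot be recovered from $x$.

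### 3.4 A Finite-Sample Certificate

Let $(h_k,v_{k,0},v_{k,1})$, $k\le K$, be candidates with $|h_k|\le M$ and $v_{k,1}\le1$, where $M\ge1$. They may be produced by any training procedure, provided they are fixed before the held-out tasks are drawn. Let $\sigma$ be a known lower bound on all $\sigma_j$. The choice $\sigma=0$ is always allowed.

**Theorem 3.5.** *Assume (A1)–(A3), let $\delta,\alpha\in(0,1)$, and put $\varepsilon=\exp(-C\log^2(2/\delta))$. There is a test that uses*

$$N_t=\big\lceil CM^{16}\varepsilon^{-5}\log(2K/\alpha)\big\rceil$$

*independent tasks, with eight labelled examples each. It accepts or rejects each candidate and assigns a number $\hat\rho_k$ to each accepted one. With probability at least $1-\alpha$, the following all hold.*

1. *Every accepted $h_k$ has a factor $i(k)$ with $\operatorname{Corr}(h_k,z_{i(k)})^2\ge\hat\rho_k\ge\rho_k(\sigma)-\delta$. If all $\sigma_j$ equal $\sigma$, this squared correlation is also at most $\hat\rho_k+2\delta$.*
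2. *The test correctly reports which accepted pairs have $i(k)=i(k')$.*
3. *Every candidate with $\mathbb Eh^8\le1/2$, $\operatorname{Var}V\ge3b$ and misfit at most $\varepsilon/2$ is accepted.*

Appendix C gives the test and the proof. Parts 1 and 2 certify the MCC of a $K$-dimensional representation from $O(\log K)$ tasks. Boundedness costs little: the factors are sub-Gaussian, so clipping one at $M=C\log(1/\varepsilon)$ leaves its misfit below $\varepsilon/2$.

### 3.5 Discussion of Model Assumptions

The prior (A2) omits the dependence that conditioning on $y$ creates among its causes. Chen et al. (2024) remove this dependence with an improper prior on the causal weights. We can instead bound its effect.

In the *collider model*, a task also has a weight vector $w$, supported on its causal factors, with $|w|^2\le1-b$. The causal factors are independent standard Gaussians, and $y=w^\top z+\sqrt{1-|w|^2}\,\zeta$ for an independent standard Gaussian $\zeta$. The spurious factors follow (A2). Within-task expectations now condition on $(\theta,w)$. Let

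$$\eta=\mathbb E\,\big\|\mathbb E[ww^\top\mid\theta]\big\|_{\rm op}.$$

**Proposition 3.6.** *In the collider model, Theorems 3.2 and 3.3 hold for $|h|\le M$ with $\varepsilon$ replaced by $\varepsilon+M^8\sqrt\eta$, provided this is less than one. Theorem 3.5 holds whenever $M^8\sqrt\eta\le\varepsilon$.*

Appendix D contains the proof. If all $p_j\ge b$ and, given $\theta$, the causal weights are exchangeable with independent symmetric signs, then $\eta\le C/d$. The collider correction therefore vanishes in high dimension.

Several limitations remain. The certificate is conditional on the Gaussian model and on independence across factors. Some condition of the latter kind is needed, since two factors that always share a role can be summed without creating misfit. Rejection does not show that a feature is poor. Finally, the constants have not been optimized and are large, so we do not claim that the sample size is practical.

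## 4 Optimality

The three results below are proved in Appendix E. The first shows that no amount of data supports a higher certified value.

**Proposition 4.1.** *Fix $\bar\sigma\in[b,1-b]$. For each $\sigma\in[b,\bar\sigma]$ there is a model satisfying (A1)–(A3), with $d=1$ and $\sigma_1=\sigma$, in which $h=x$ has zero misfit for $(\bar\sigma^2,1)$ and $\operatorname{Corr}(h,z_1)^2=\rho(\sigma)$. The distribution of the observed multi-task data is the same in all these models, while $\rho(\sigma)$ ranges over $[\rho(b),1]$.*

The second shows that the modulus in Theorem 3.3 cannot be replaced by a power of $\varepsilon$.

**Proposition 4.2.** *Let $b$ be small enough. For all small $\varepsilon$ there are a model and a feature satisfying the hypotheses of Theorem 3.2 such that, for either sign of $a$ and every $i$,*

$$|\mathbb E[(h-az_i)z_i]|\ge\exp\big(-C\sqrt{\log(1/\varepsilon)}\big).$$

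The third shows that new examples from the training tasks cannot replace new tasks.

**Proposition 4.3.** *Let $x=z$, $p_j=\sigma_j=1/2$, and let $\nu_j$ be uniform on $[-1,1]$. Draw $N_t$ training tasks, where $d\le N_t\le e^{\kappa d}$. With probability tending to one as $d\to\infty$, there is a feature with the following properties under the uniform distribution on those tasks. It satisfies $\|h\|_8\le C$ and $\operatorname{Var}V\ge\kappa$, its misfit for $(1/4,1)$ is at most $e^{-\kappa d}$, and*

$$\max_j|\operatorname{Corr}(h,z_j)|\le C\sqrt{(\log d)/d}.$$

## 5 Conclusion

When latent factors switch independently between causing a target and responding to it, a feature that regresses like a factor on new tasks tracks exactly one factor. Its correlation with that factor can be bounded from labelled data, at a cost independent of the size and complexity of the generating process. Practical constants, non-Gaussian noise and dependent roles remain open.

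## References

- S. Buchholz and B. Schölkopf. Robustness of nonlinear representation learning. *ICML*, 2024.
- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
- W. Chen, J. Horwood, J. Heo and J. M. Hernández-Lobato. Leveraging task structures for improved identifiability in neural network representations. *TMLR*, 2024. arXiv:2306.14861.
- S. Duan et al. Unsupervised model selection for variational disentangled representation learning. *ICLR*, 2020.
- E. Friedgut, G. Kalai and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 2002.
- L. Guttman. A basis for analyzing test-retest reliability. *Psychometrika*, 1945.
- A. Hyvärinen, H. Sasaki and R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.
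- S. Joshi et al. Who guards the guardians? The challenges of evaluating identifiability of learned representations. arXiv:2602.24278, 2026.
- I. Khemakhem, D. Kingma, R. Monti and A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020a.
- I. Khemakhem, R. Monti, D. Kingma and A. Hyvärinen. ICE-BeeM: identifiable conditional energy-based deep models based on nonlinear ICA. *NeurIPS*, 2020b.
- S. Lachapelle et al. Synergies between disentanglement and sparsity: generalization and identifiability in multi-task learning. *ICML*, 2023.
- I. Lee, T. Jin and B. Aragam. Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.
- P. Lippe et al. BISCUIT: causal representation learning from binary interactions. *UAI*, 2023.
- Q. Lyu and X. Fu. On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. *ICML*, 2022.
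- D. Mayers and A. Yao. Self testing quantum apparatus. *Quantum Information and Computation*, 2004.
- E. Mossel. Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis*, 2010.
- W. Nelson, M. Fumero, T. Karaletsos and F. Locatello. Statistical and structural identifiability in representation learning. arXiv:2603.11970, 2026.
- B. Nielsen, E. Marconato, L. Gresele, A. Dittadi and S. Buchholz. Logit distance bounds representational similarity. arXiv:2602.15438, 2026.
- H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 1975.
- P. Wu. Beyond ICA: identifiability by symmetry breaking. arXiv:2607.23182, 2026.

## A Proof of Theorem 3.2

By Jensen's inequality, $\|G\|_8\le1$ and $\|V\|_4\le1$. Hölder's inequality then gives $\mathbb Eh^2\ge\mathbb EV\ge(\mathbb EV^2)^{3/2}\ge b^{3/2}$. All errors in Theorems 3.2 and 3.3 are thus at most $C$, and we may assume that $\varepsilon$ is small in terms of $b$.

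A *statistic* is a function of $(z,y,\omega)$ that does not depend on $\theta$. Given $y$, the pairs $(\theta_j,z_j)$ and the noise $\omega$ are independent. We use three subspaces of $L^2(\theta)$:

$$\mathcal C=\{\text{functions of }c\},\qquad
\mathcal A=\Big\{a_0(c)+\sum_ja_j(c)\gamma_j\Big\},\qquad
\mathcal L=\Big\{a_0+\sum_ja_j\gamma_j\Big\},$$

where the coefficients in $\mathcal L$ are constants.

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, $\varphi=\varphi_1$, and $\mathcal H_\sigma=L^2(dz/\varphi_\sigma)$. The generating function of the Hermite polynomials gives orthogonal functions $e_l\in\mathcal H_\sigma$ with

$$\varphi_\sigma(z-m)=\sum_{l\ge0}m^le_l(z),\qquad \|e_l\|_{\mathcal H_\sigma}^2=\frac1{\sigma^{2l}\,l!}.\tag{1}$$

By Cauchy–Schwarz, $|\int u\Phi\,dz|\le\|u\|_{L^2(\varphi_\sigma)}\|\Phi\|_{\mathcal H_\sigma}$.

**Lemma A.1 (Small targets).** *There is $\tau_0=\tau_0(b)>0$ such that, for every statistic $g\in L^2$ and $0<\tau\le\tau_0$, the function $F=\mathbb E_\theta[g\mathbf 1_{0<y\le\tau}]$ satisfies*

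$$\operatorname{dist}(F,\mathcal C)\le C\tau^{3/2}\|g\|,\qquad \operatorname{dist}(F,\mathcal A)\le C\tau^{5/2}\|g\| .$$

*Proof.* Condition on $c$ and on $y\in(0,b^2]$. For a spurious index $j$, let $q_j$ be the density of $z_j$. Since $\nu_j$ is centred, Jensen's inequality gives

$$q_j\ge\varphi_{\sigma_j}e^{-y^2/(2b^4)}\ge\varphi_{\sigma_j}/2.$$

Define $T_j:L^2(q_j)\to L^2(\nu_j)$ by $T_ju(\gamma)=\int u(z)\varphi_{\sigma_j}(z-\gamma y)\,dz$. We have $|\gamma y/\sigma_j|\le y/b^2\le1$. Truncating (1) after one or two terms therefore gives $B=B(b)\ge1$ such that $T_ju$ is uniformly within $By\|u\|$ of a constant, and within $By^2\|u\|$ of an affine function. Since $T_j$ preserves means, its norm on centred functions is at most $By$. Set $\tau_0=\min(b^2,1/B)$ and take $y\le\tau_0$.

Average $g$ over $\omega$ and the causal factors. Let $\sum_Sg_S$ be the Hoeffding decomposition of the result, so that $g_S$ depends only on $z_S$ and is centred in each of these coordinates. With $T=\bigotimes_jT_j$,

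$$F_y:=\mathbb E[g\mid\theta,y]=\sum_STg_S .$$

The summands are orthogonal, and $\|Tg_S\|\le(By)^{|S|}\|g_S\|$. Dropping all terms with $S\ne\emptyset$ costs at most $By\|g\|$ in the conditional norm. Dropping those with $|S|\ge2$, and replacing each singleton term by its best affine approximation, costs at most $B^2y^2\|g\|$, because the errors are again orthogonal.

Averaging the squared errors over $c$ gives

$$\operatorname{dist}(F_y,\mathcal C)\le By\,\mathbb E[g^2|y]^{1/2},\qquad \operatorname{dist}(F_y,\mathcal A)\le B^2y^2\,\mathbb E[g^2|y]^{1/2}.$$

Integrate over $y\in(0,\tau]$ by Minkowski's inequality, and use $\mathbb E\big[\mathbf 1_{0<y\le\tau}\mathbb E[g^2|y]^{1/2}\big]\le\sqrt\tau\,\|g\|$. ∎

**Lemma A.2 (Large targets).** *Let $R\ge2$ and $J=(R,R+e^{-R^2/4}]$. For every statistic $g\in L^4$, the function $F=\mathbb E_\theta[g\mid y\in J]$ satisfies*

$$\operatorname{dist}(F,\mathcal L)\le Ce^{-R^2/16}\|g\|_4+CR\operatorname{dist}(F,\mathcal A).$$

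*Proof.* **A contrast that the input cannot detect.** Let $k_j$ be the density of $\mathcal N(0,(1-\sigma_j^2)/R^2)$ conditioned on $[-1,1]$. Then $k_j\le CR$. Put

$$\chi_j=\frac{c_j-p_j}{\sqrt{p_j(1-p_j)}},\qquad
u_j=\sqrt{p_j(1-p_j)}\left(\frac{c_j}{p_j}-\frac{1-c_j}{1-p_j}\,\frac{k_j(\gamma_j)}{\nu_j(\gamma_j)}\right).$$

Direct computation gives

$$\mathbb Eu_j=\mathbb E[u_j\gamma_j]=0,\qquad \mathbb E[u_j\chi_j]=1,\qquad\|u_j\|\le CR.\tag{2}$$

Fix $y\in J$ and let $\bar u_j=\mathbb E[u_j\mid z_j,y]$. The density of $z_j$ given $y$ is at least $p_j\varphi$, so

$$\mathbb E[\bar u_j^2\mid y]\le\int\Big(\varphi(z)-\int k_j(\gamma)\varphi_{\sigma_j}(z-\gamma y)\,d\gamma\Big)^2\frac{dz}{\varphi(z)} .$$

The right side is a chi-squared divergence between two convolutions with $\varphi_{\sigma_j}$. By data processing, it is at most the divergence of the law of $\gamma y$, with $\gamma\sim k_j$, from $\mathcal N(0,1-\sigma_j^2)$. That law is $\mathcal N(0,(1-\sigma_j^2)y^2/R^2)$ conditioned on an event of probability at least $1-e^{-R^2/2}$. Also $0\le y^2/R^2-1\le2e^{-R^2/4}$. Hence

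$$\mathbb E[\bar u_j^2\mid y]\le\big(1-e^{-R^2/2}\big)^{-2}\big(1-(y^2/R^2-1)^2\big)^{-1/2}-1\le Ce^{-R^2/2}.\tag{3}$$

**Summing over coordinates.** Let $X_1,\dots,X_d$ be independent, and let $U_j$ be a centred function of $X_j$. For every square-integrable $Z$,

$$\sum_j\big\|\mathbb E[U_jZ\mid X_{<j}]\big\|^2\le\max_j\|U_j\|^2\,\|Z\|^2 .\tag{4}$$

Indeed, in the $j$th term $Z$ can be replaced by $\mathbb E[Z|X_{\le j}]-\mathbb E[Z|X_{<j}]$. Conditional Cauchy–Schwarz and the orthogonality of these increments give (4).

Define $D_jZ=\mathbb E[u_jZ\mid\theta_{<j}]$ on $L^2(\theta)$, and let $F_y=\mathbb E[g\mid\theta,y]$. Conditional independence gives

$$D_jF_y=\mathbb E\big[\,\mathbb E[\bar u_jg\mid z_{<j},y]\;\big|\;\theta_{<j},y\big].$$

Apply (4) to $z_1,\dots,z_d$ given $y$, use (3), and average over $y\in J$. Since $\mathbb P(y\in J)\ge\kappa e^{-3R^2/4}$,

$$\sum_j\|D_jF\|^2\le Ce^{-R^2/2}\,\mathbb E[g^2\mid y\in J]\le Ce^{-R^2/8}\|g\|_4^2 .$$

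Let $F'$ be the projection of $F$ onto $\mathcal A$. Applying (4) to $\theta_1,\dots,\theta_d$ and $F-F'$ yields

$$\Big(\sum_j\|D_jF'\|^2\Big)^{1/2}\le Ce^{-R^2/16}\|g\|_4+CR\operatorname{dist}(F,\mathcal A).\tag{5}$$

**Reading off the coefficients.** Since $c_j\gamma_j=0$ and $\mathbb E\gamma_j=0$, an orthonormal basis of $\mathcal A$ consists of the functions $\chi_S=\prod_{j\in S}\chi_j$ and $\chi_S\gamma_i/\|\gamma_i\|$ with $i\notin S$. Those with $S=\emptyset$ span $\mathcal L$.

If a basis element has largest index $j$ and $j\in S$, then by (2), $D_j$ deletes its factor $\chi_j$. It annihilates every other basis element. The left side of (5) is therefore the norm of the part of $F'$ on elements whose largest index lies in $S$. Reversing the order of the coordinates gives the same bound for elements whose smallest index lies in $S$. Every element with $S\neq\emptyset$ is of one of these kinds, since at most one of its indices lies outside $S$. ∎

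*Proof of Theorem 3.2.* Write $Z\approx Z'$ for $\|Z-Z'\|\le C\varepsilon^\kappa$.

**Step 1: the slope is affine in $\gamma$.** Let $I=(0,\tau]$ with $\tau=\tau_0\varepsilon^{2/5}$. Up to errors of norm at most $2\varepsilon$,

$$\mathbb E_\theta[h\mathbf 1_I]=G\,\mathbb E[y\mathbf 1_I],\qquad
\mathbb E_\theta[h^2\mathbf 1_I]=V\,\mathbb P(y\in I)+G^2\,\mathbb E[y^2\mathbf 1_I].\tag{6}$$

The three scalar coefficients have orders $\tau^2$, $\tau$ and $\tau^3$. Lemma A.1 therefore gives

$$\operatorname{dist}(G,\mathcal A)+\operatorname{dist}(V,\mathcal C)\le C\varepsilon^{1/5}.$$

Now take $R=\sqrt{\log(1/\varepsilon)}$, so that $\mathbb P(y\in J)\ge\kappa\varepsilon^{3/4}$. Powers of $R$ can be absorbed by decreasing the exponent $\kappa$. The identities (6) also hold on $J$. With $\mu_l=\mathbb E[y^l\mid y\in J]$, they give

$$\mathbb E_\theta[h\mid y\in J]\approx\mu_1G,\qquad \mathbb E_\theta[h^2\mid y\in J]\approx V+\mu_2G^2 .\tag{7}$$

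By Lemma A.2, $G\approx L$, where $L=a_0+\sum_ja_j\gamma_j$ is the projection of $G$ onto $\mathcal L$. Since $\mathbb E\gamma_j^2\ge2b^2/3$, we have $a_0^2+\sum_ja_j^2\le C$. Hoeffding's inequality then gives $\|L\|_8\le C$. The interpolation $\|Z\|_4\le\|Z\|_2^{1/3}\|Z\|_8^{2/3}$, applied to $G-L$, shows that $G^2\approx L^2$.

**Step 2: the residual variance is affine in $c$.** Let $\ell=a_0y+\sum_ja_jz_j$. Given $(\theta,y)$, it is Gaussian with mean $Ly$ and variance $\sum_ja_j^2\Lambda_j$. Thus $g=h^2-\ell^2$ is a statistic with $\|g\|_4\le C$. By (7),

$$\mathbb E_\theta[g\mid y\in J]\approx W:=\mathbb E[V\mid c]-\sum_ja_j^2\Lambda_j\in\mathcal C\subset\mathcal A .$$

Lemma A.2 gives $\operatorname{dist}(W,\mathcal L)\approx0$. Since $W$ is orthogonal to every $\gamma_j$, it follows that $W\approx\mathbb EW$. Therefore

$$V\approx X:=\beta_0+\sum_j\beta_jc_j,\qquad\beta_j=a_j^2(1-\sigma_j^2),$$

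for a constant $\beta_0$, and $|X|\le C$.

**Step 3: one factor dominates.** The function $(X-v_0)(X-v_1)$ differs from $\Delta_3$ by at most $C\|X-V\|$ in $L^1$. It is bounded, so it is $\approx0$.

Put $\pi_j=\beta_j^2p_j(1-p_j)$. The degree-two part of this function in the basis $(\chi_S)$ is $2\sum_{j<k}\sqrt{\pi_j\pi_k}\,\chi_j\chi_k$. If $i$ maximizes $\pi_j$, we obtain

$$\Big(\sum_j\pi_j\Big)\sum_{j\ne i}\pi_j\le\sum_{j\ne k}\pi_j\pi_k\approx0 .$$

Since $\sum_j\pi_j=\operatorname{Var}X\ge b/2$, we have $\sum_{j\ne i}\pi_j\approx0$ and $\pi_i\ge b/4$. Hence $V\approx\beta+\beta_ic_i$ for a constant $\beta$, with $\beta_i\ge\sqrt b$ and $p_i\ge\kappa$.

Both values of $c_i$ thus have probability at least $\kappa$. Comparing with $\Delta_3$ again, each of $\beta$ and $\beta+\beta_i$ is within $C\varepsilon^\kappa$ of $v_0$ or $v_1$. They are at least $\sqrt b$ apart, so $\beta\approx v_0$ and $\beta_i\approx v_1-v_0$.

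**Step 4: the other slopes vanish.** Let $L'=L-a_i\gamma_i$. It is independent of $c_i$, and $c_iL=c_iL'$. Comparing $\beta_ic_iL$ with $\Delta_4$ in $L^1$ gives $\beta_ip_i\|L'\|_1\approx0$. Since $\|L'\|_2\le\|L'\|_1^{1/3}\|L'\|_4^{2/3}$, we get $G\approx a_i\gamma_i$.

Finally, choose $a$ as in the theorem with the sign of $a_i$. Then $|a-a_i|\le|a^2-a_i^2|^{1/2}\approx0$. ∎

## B Proof of Theorem 3.3

Let $P_n$ be the Legendre polynomials. They are bounded by one on $[-1,1]$, and their coefficients $P_{n,l}$ are bounded by $4^n$. For $l<N$, set $Q_l=\sum_{n<N}(n+\frac12)P_{n,l}P_n$. By orthogonality,

$$\int_{-1}^1Q_l(\gamma)\gamma^{l'}d\gamma=\mathbf 1_{l=l'}\quad(l'<N),\qquad \sup_{[-1,1]}|Q_l|\le8^N .$$

**Lemma B.1 (Extrapolation).** *Let $C_0=8e\cdot128^2/b^2$. Suppose that $\sigma\ge b$, $R\ge1$, $N\ge C_0R^2$, $0<|y|\le R$, and $|\lambda_l|\le(2R)^{l+1}$ for all $l$. Then $k=\sum_{l<N}\lambda_ly^{-l}Q_l$ satisfies*

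$$\Big\|\int_{-1}^1k(\gamma)\varphi_\sigma(\cdot-\gamma y)\,d\gamma-\sum_{l\ge0}\lambda_le_l\Big\|_{\mathcal H_\sigma}\le2^{-N}.$$

*Proof.* By (1), the coefficient of $e_l$ in the difference is $y^l\int k\gamma^l\,d\gamma-\lambda_l$. It vanishes for $l<N$. For $l\ge N$, its absolute value is at most $3N8^N(2R)^{l+1}\le(128R)^l$. Using $l!\ge(l/e)^l$, the squared norm is at most $\sum_{l\ge N}8^{-l}\le4^{-N}$. ∎

*Proof of Theorem 3.3.* Put $r=h-az_i$ and $\sigma=\sigma_i$. Then

$$\mathbb E_\theta[r\mathbf 1_{y\le s}]=\Delta_1(s)+(G-a\gamma_i)\,\mathbb E[y\mathbf 1_{y\le s}]$$

has norm at most $\varepsilon':=C\varepsilon^\kappa$, uniformly in $s$. Integrating by parts, every compactly supported $\psi$ of bounded variation satisfies

$$\|\mathbb E_\theta[r\psi(y)]\|\le\varepsilon'\operatorname{TV}(\psi).\tag{8}$$

**Truncation.** Realize $z_i$ as $m+\sigma\xi$ with an independent standard Gaussian $\xi$. Here $m=\gamma_iy$ if $c_i=0$, and $m\sim\mathcal N(0,1-\sigma^2)$ is drawn independently if $c_i=1$. Define $\bar r(z,y)=\mathbb E[r\mid z_i=z,y]$. Conditioning further on $(\theta_i,m)$ does not change this function, because $(\theta_i,m,z_i)$ is independent of $(z_{-i},\omega)$ given $y$.

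Take an integer $N\ge C_0$, and let $R=\sqrt{N/C_0}$ and $Y=\{y:e^{-N}\le|y|\le bR\}$. The event $\{y\in Y,\ |m|\le R\}$ fails with probability at most $Ce^{-\kappa N}$, and $\|rz_i\|\le C$. Moreover, $z\varphi_\sigma(z-m)=(m+\sigma^2\partial_m)\varphi_\sigma(z-m)$. By (1),

$$\mathbb E[rz_i]=\mathbb E\Big[\mathbf 1_Y(y)\int\bar r(z,y)\sum_l\lambda_l(y)e_l(z)\,dz\Big]+O(e^{-\kappa N}),$$

where

$$\lambda_l(y)=\mathbb E\big[(m^{l+1}+\sigma^2lm^{l-1})\mathbf 1_{|m|\le R}\mid y\big],\qquad|\lambda_l(y)|\le(2R)^{l+1}.$$

**Reduction to spurious tasks.** Apply Lemma B.1 for each $y\in Y$. The density of $z_i$ given $y$ is at least $p_i\varphi\ge p_i\sigma\varphi_\sigma$, and $p_i\ge\kappa$ by Step 3 of Appendix A. The replacement therefore costs at most $C2^{-N}\|r\|$. With $\psi_l(y)=\lambda_l(y)y^{-l}\mathbf 1_Y(y)$, we obtain

$$\mathbb E[rz_i]=\sum_{l<N}\int_{-1}^1Q_l(\gamma)\,\mathbb E[r\psi_l(y)\mid c_i=0,\gamma_i=\gamma]\,d\gamma+O(e^{-\kappa N}).$$

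For $y\in Y$, the restriction $|m|\le R$ is automatic when $c_i=0$. On $Y$, the function $\psi_l$ is therefore a linear combination of $y^{-l}$, $y$ and $y^{-1}$, with coefficients at most $(CR)^{l+1}$. Hence $\operatorname{TV}(\psi_l)\le e^{CN^2}$.

Since $(1-p_i)\nu_i\ge b^2$ on $[-1,1]$, (8) bounds the $l$th integral by $8^Nb^{-2}\varepsilon'\operatorname{TV}(\psi_l)$. Thus

$$|\mathbb E[rz_i]|\le e^{CN^2}\varepsilon'+Ce^{-\kappa N}.$$

Taking $N$ to be the integer part of a small multiple of $\sqrt{\log(1/\varepsilon)}$ proves the first claim.

**Error and correlation.** By Theorem 3.2 and (A2),

$$\begin{aligned}
\mathbb Eh^2&=\mathbb EV+\mathbb EG^2\approx v_0+(v_1-v_0)p_i+a^2\mathbb E\gamma_i^2,\\
a^2\mathbb Ez_i^2&=a^2\sigma^2+(v_1-v_0)p_i+a^2\mathbb E\gamma_i^2 .
\end{aligned}$$

The second claim follows from $\mathbb Er^2=\mathbb Eh^2-a^2\mathbb Ez_i^2-2a\mathbb E[rz_i]$ and $v_0-a^2\sigma^2=(v_0-\sigma^2v_1)/(1-\sigma^2)$. For the third, use

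$$\frac{\mathbb E[hz_i]^2}{\mathbb Ez_i^2}=\mathbb Eh^2-\mathbb Er^2+\frac{\mathbb E[rz_i]^2}{\mathbb Ez_i^2}.$$

Here $\mathbb Ez_i=0$, $\mathbb Ez_i^2\ge b^2$ and $\mathbb Eh^2\ge b^{3/2}$. Letting $s\to\infty$ in $\Delta_1(s)$ gives $|\mathbb Eh|\le\varepsilon$. Dividing by $\operatorname{Var}h$ finishes the proof. ∎

## C Proof of Theorem 3.5

Choose the constant in $\varepsilon$ so large that misfit $2\varepsilon$ gives error at most $\delta/3$ in Theorem 3.3. Take a grid of $O(\varepsilon^{-4})$ thresholds whose cells have Gaussian probability at most $\kappa\varepsilon^4$. When $\|h\|_8\le1$, the integrands of $\Delta_1$ and $\Delta_2$ have bounded $L^4$ norms. By Hölder's inequality, moving $s$ to an adjacent grid point then changes $\Delta_1(s)$ and $\Delta_2(s)$ by at most $\varepsilon$ in norm.

**Estimation.** For each candidate, estimate $\mathbb Eh^2$, $\mathbb Eh^8$, $\mathbb EV$ and the squared norms of $\Delta_1,\dots,\Delta_4$, with $s$ on the grid. For all $k,k'$, also estimate $\mathbb E[V_kV_{k'}]$.

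Each of these is the mean over tasks of a polynomial of degree at most eight in within-task expectations of observable variables. In each monomial, replace the $n$th expectation by its integrand evaluated on the $n$th example. This gives an unbiased estimate from one task, with variance at most $CM^{16}$. By median-of-means and a union bound, all estimates are within $\varepsilon^2/4$ of their targets with probability at least $1-\alpha$. We work on this event.

**Decision.** Accept a candidate if the estimate of $\mathbb Eh^8$ is at most $3/4$, the plug-in estimate of $\operatorname{Var}V$ is at least $2b$, and all estimated squared norms are at most $\varepsilon^2/2$. Part 3 follows at once.

An accepted candidate has $\|h\|_8\le1$, $\operatorname{Var}V\ge b$ and misfit at most $2\varepsilon$. Since $\mathbb Eh^2\ge b^{3/2}$, the plug-in estimate of $\rho_k(\sigma)$ has error at most $C\varepsilon^2\le\delta/3$. Let $\hat\rho_k$ be this estimate minus $2\delta/3$. Theorem 3.3 and the monotonicity of $\rho$ give part 1.

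By Theorem 3.2, $\operatorname{Cov}(V_k,V_{k'})$ is at most $C\varepsilon^\kappa$ if $i(k)\ne i(k')$, and at least $b-C\varepsilon^\kappa$ otherwise. Comparing its estimate with $b/2$ gives part 2. ∎

## D Proof of Proposition 3.6

Write $\tilde{\mathbb E}_{\theta,w}$ for expectation in the collider model and $\mathbb E_\theta$ for expectation under (A2). Fix $\theta$ and a statistic $g$. The law of the spurious factors and $\omega$ given $(z_c,y)$ is the same in both models, where $z_c$ denotes the causal factors. We may therefore average those variables out.

Let $H_l$ be the orthonormal Hermite polynomials. By Mehler's formula, the density of $(z_c,y)$ in the collider model, relative to (A2), is $\sum_l|w|^lH_l(w^\top z/|w|)H_l(y)$. Expanding $g$ in Hermite polynomials gives symmetric tensors $A_l$, not depending on $w$, such that

$$\tilde{\mathbb E}_{\theta,w}g-\mathbb E_\theta g=\sum_{l\ge1}\langle A_l,w^{\otimes l}\rangle,\qquad\sum_l\|A_l\|_F^2\le\mathbb E_\theta g^2 .$$

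Apply Cauchy–Schwarz in all tensor slots but one:

$$\mathbb E\big[\langle A_l,w^{\otimes l}\rangle^2\mid\theta\big]\le(1-b)^{l-1}\big\|\mathbb E[ww^\top|\theta]\big\|_{\rm op}\|A_l\|_F^2 .$$

Summing the square roots over $l$ and averaging over $\theta$ yields

$$\|\tilde{\mathbb E}_{\theta,w}g-\mathbb E_\theta g\|^2\le(\eta/b)\sup_\theta\mathbb E_\theta g^2 .$$

Use this for $h^8$, $hy$, $h\mathbf 1_{y\le s}$, $h^2\mathbf 1_{y\le s}$, and the monomials of degree at most two in $(h,z_i)$. Since $|G|\le M$ and $0\le V\le M^2$, all the moments and misfit terms in Theorems 3.2 and 3.3 differ between the two models by at most $CM^8\sqrt\eta$.

We may assume that this is small. Then $(h/2,v_0/4,v_1/4)$ satisfies the hypotheses under (A2), with $b/32$ in place of $b$ and misfit at most $C(\varepsilon+M^8\sqrt\eta)$. Apply the two theorems and transfer their conclusions back. Appendix C uses only these conclusions and the law of $y$, so it applies as well. ∎

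## E Proofs for Section 4

*Proof of Proposition 4.1.* Let $a=\sqrt{(1-\bar\sigma^2)/(1-\sigma^2)}\in[\sqrt b,1]$. Take $p_1=1/2$ and let $\nu_1$ be uniform on $[-1/a,1/a]$, which satisfies (A1) because $b\le1/4$. Put $x=az_1+\sqrt{1-a^2}\,\omega$ with $\omega\sim\mathcal N(0,1)$.

Given $y$, the input is $\mathcal N(0,1)$ in a causal task and $\mathcal N(a\gamma_1y,\bar\sigma^2)$ in a spurious one. In the latter case $a\gamma_1$ is uniform on $[-1,1]$. The observed distribution is therefore free of $\sigma$ and has zero misfit. The squared correlation is $1-(1-a^2)/\mathbb Ex^2=\rho(\sigma)$. ∎

*Proof of Proposition 4.2.* Take $d=1$, $p_1=\sigma_1=1/2$, $\nu_1$ uniform on $[-1,1]$, and $\omega\sim\mathcal N(0,1)$. For large odd $N$, define

$$\psi(z)=\frac{e^{2(z^2-N)}}{4\sqrt N}\,P_N\Big(\frac z{\sqrt N}\Big)\mathbf 1_{z^2\le N},\qquad \tilde z=z+\psi(z)\mathbf 1_{|y|\le e^{-N}},$$

and let $h=x=\tilde z+\omega\sqrt{1+z^2-\tilde z^2}$. The square root is real, and $\mathbb E[h^2\mid z,y]=1+z^2$ exactly.

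Since $\psi$ is odd, it has mean zero in causal tasks. For spurious tasks, consider

$$U(m)=\int\psi(z)\varphi_{1/2}(z-m)\,dz=\frac{e^{-2N-2m^2}}{2\sqrt{2\pi}}\int_{-1}^1P_N(u)e^{4m\sqrt Nu}\,du .$$

This function is entire, is bounded by an absolute constant on the unit disc, and vanishes to order $N$ at zero. For $|m|\le e^{-N}$, the Schwarz lemma and Cauchy's estimate give $|U(m)|+|U'(m)|\le e^{-N^2/2}$. The misfit for $(v_0,v_1)=(5/4,2)$ is thus at most $Ce^{-N^2/2}$, and these values give $a=\pm1$.

All moments $\int_{-1}^1u^lP_N(u)\,du$ are nonnegative, and the $N$th is at least $4^{-N}$. Expanding the exponential below and keeping the term of degree $N$ gives

$$\int z\psi(z)\varphi(z)\,dz=\frac{\sqrt N\,e^{-2N}}{4\sqrt{2\pi}}\int_{-1}^1uP_N(u)e^{3Nu^2/2}\,du\ge\kappa e^{-4N}.$$

The corresponding spurious term is $mU(m)+U'(m)/4=O(e^{-N^2/2})$. Hence $\mathbb E[(h-z)z]\ge e^{-6N}$ for large $N$, and $\mathbb E[(h+z)z]$ is larger still. Rescale $h$ by an absolute constant and take $N$ of order $\sqrt{\log(1/\varepsilon)}$. ∎

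*Proof of Proposition 4.3.* For training tasks $t<t'$, let $S$ be the set of factors that are causal in $t$ and spurious in $t'$. With probability tending to one, $|S|\ge d/8$ for all pairs.

Project $z_S$ onto the orthogonal complement of $\gamma^{t'}_S$. Its squared norm is a chi-squared variable with $|S|-1$ degrees of freedom in task $t$, and a quarter of such a variable in task $t'$. Thresholding distinguishes the two tasks with error exponentially small in $d$. Let $\hat t(z)$ be the task that wins all its comparisons, or $1$ if there is none. For small enough $\kappa$, a union bound shows that $\hat t$ also has exponentially small error.

Let $j(t)\in\{1,\dots,d\}$ be congruent to $t$ modulo $d$, and define $h=z_{j(\hat t(z))}$. In task $t$, this feature is exponentially close in $L^8$ to $z_{j(t)}$, for which every $\Delta$ vanishes. Its misfit is therefore exponentially small. The indicators $c^t_{j(t)}$ are independent fair coins, so $\operatorname{Var}V\ge\kappa$ with probability tending to one.

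Fix an index $j$. At most a fraction $2/d$ of the tasks have $j(t)=j$. For the others, the within-task mean of $z_{j(t)}z_j$ is $\gamma^t_{j(t)}\gamma^t_j$. These variables are independent, centred and bounded. Hoeffding's inequality and a union bound over $j$ give $\max_j|\mathbb E[hz_j]|\le C\sqrt{(\log d)/d}$. The variances of $h$ and $z_j$ are bounded below, so the correlation bound follows. ∎
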